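# Sign errors in exponential family measurement error models for single-cell CRISPR screens

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-cell CRISPR screen reveals each perturbation only through a noisy guide RNA count. GLM-EIV removes the attenuation bias of thresholded regression by fitting a joint model for the gene and guide counts with the EM algorithm. We ask whether this can cost the *direction* of the effect: with a correct model and unlimited data, can a repressed gene be fitted as activated? Without covariates, every nontrivial stationary point of the likelihood has the correct signs if the variance functions are concave. With Poisson guide counts, concavity is also necessary. In the negative binomial model with covariates and weak signals, wrong-sign local maxima appear when an explicit index exceeds 9. Unequal library sizes create such maxima even when the guide counts identify the perturbed cells almost perfectly. Starting EM from thresholded assignments preserves the correct signs at every iteration.

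*Keywords:* CRISPR, EM algorithm, GLM, mixture model, variance function

## 1. Introduction

Single-cell CRISPR screens connect regulatory elements to genes by perturbing the elements and sequencing the cells. The most basic output of such an experiment is a sign. If repressing an element lowers the expression of a gene, the element behaves as an enhancer. If expression rises, it behaves as a silencer.

The analyst does not observe which cells were perturbed and must rely on guide RNA (gRNA) counts. Barry, Roeder and Katsevich (2022) showed that thresholding these counts attenuates the estimated effect. They proposed GLM-EIV, a pair of generalized linear models sharing a latent perturbation indicator. They fit it by EM with random starts, and they suggested non-global convergence as the reason for some outlying estimates on negative controls. They did not study what the non-global solutions look like.

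One kind of solution would be especially misleading. The gene and gRNA distributions each have a low and a high component. A fit could describe both marginal distributions reasonably well and still pair their components the wrong way round. We investigate when such a fit solves the likelihood equations, and when it attracts EM.

We obtain two sets of results. First, we study stationary points. Concave variance functions rule out wrong signs for any number of modalities, any mixing probability and any effect sizes, and this condition is sharp. For Poisson modalities, even the ranking of the effects is exact. Second, we study local maxima. We find the exact boundary at which wrong-sign maxima appear under weak signals, and we construct them under strong signals. We then show that thresholding supplies an initialization that avoids them.

## 2. Background and statistical model

Let $m$ and $g$ be the gene and gRNA counts of a cell, $d=(d_m,d_g)$ its library sizes, and $z$ its covariates, including an intercept. The perturbation indicator $p\sim\mathrm{Bern}(\pi)$ is independent of $(z,d)$. In the *count model* of Barry et al., $m$ and $g$ are independent given $(p,z,d)$, and

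$$k\mid(p,z,d)\sim \mathrm{NB}_{s_k}(\mu_k),\qquad \log\mu_k=\gamma_k^Tz+\beta_kp+\log d_k,\qquad k\in\{m,g\}.\tag{1}$$

The variance is $\mu_k+\mu_k^2/s_k$. The sizes $s_k\in(0,\infty]$ are known, and $s_k=\infty$ gives the Poisson distribution. We assume that $z$ and $\log d_k$ are bounded and that $\mathbb E[zz^T]$ is nonsingular.

We also consider the general GLM-EIV model without covariates or offsets, allowing any number $J$ of modalities, such as one gRNA and several genes. In this *covariate-free model*, $x_1,\dots,x_J$ are independent given $p$, and

$$x_j\mid p\sim f_j(\,\cdot\,;\eta_j+\beta_jp),\qquad f_j(x;\eta)=\exp\{\eta x-\psi_j(\eta)\}.\tag{2}$$

Each $f_j$ is a density with respect to a measure on $\mathbb R$ that is not a point mass, and each natural parameter space is open. The variance function $V_j$ is defined by $V_j(\psi_j')=\psi_j''$. Using another increasing link does not change the sign of $\beta_j$.

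Stars denote true values. The population log likelihood $L$ is the expected log density of one cell, conditional on its covariates and library sizes. All parameters other than the sizes are free, including $\pi\in(0,1)$. Relabeling the two classes changes the sign of every $\beta$ and leaves $L$ unchanged. We call a stationary point of $L$

- *trivial* if its fitted distribution can also be obtained with every $\beta$ equal to zero;
- *correctly signed* if, after relabeling if needed, $\operatorname{sign}\beta_j=\operatorname{sign}\beta_j^*$ for every $j$;
- *reversed* if there are two modalities and $\beta_m\beta_g\beta_m^*\beta_g^*<0$;
- a *trap* if it is reversed and the Hessian of $L$ there is negative definite.

Relabeling cannot repair a reversed point. Traps also persist in large samples. By the uniform law of large numbers, with probability tending to one the sample likelihood has a nondegenerate local maximum converging to the trap. Such a maximum attracts EM (Dempster, Laird and Rubin, 1977), and its Wald intervals have width of order $n^{-1/2}$ and so exclude zero.

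## 3. Analysis of the stationary points

We describe the results informally before stating them. First, the curvature of the variance function decides whether the likelihood equations can have a wrong-sign solution. Second, Poisson models preserve the order of the effects as well as their signs. Third, a correctly modeled negative control is fitted with no effect, however poor the gRNA model is. All proofs are in Appendix A.

**Proposition 1.** *Consider the covariate-free model (2).*

*(a) If every $V_j$ is concave, then for all true parameter values, every nontrivial stationary point is correctly signed.*

*(b) Suppose that there are two modalities, that the gRNA family is Poisson, and that the variance function of the gene family is not concave. Then for some true parameter values there is a reversed stationary point.*

Part (a) covers any combination of Gaussian (known variance), Poisson and binomial modalities. In particular, it covers the two-class latent class model with binary items. Part (b) covers the gamma family and the negative binomial family of every finite size.

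**Proposition 2.** *Suppose that $x_j\mid(p,d)\sim\mathrm{Pois}(d\,e^{\eta_j+\beta_jp})$ independently for $j=1,\dots,J$, where the common library size $d$ is independent of $p$ and $\log d$ is bounded. At every nontrivial stationary point, after relabeling if needed,*

$$\operatorname{sign}\beta_j=\operatorname{sign}\beta_j^*\quad\text{and}\quad\operatorname{sign}(\beta_j-\beta_k)=\operatorname{sign}(\beta_j^*-\beta_k^*)\qquad\text{for all }j,k.$$

**Proposition 3.** *In the count model (1), let $z$ encode a categorical batch variable, and let $\beta_m^*=0$. The true gRNA distribution may be arbitrary, provided that $m$ and $g$ are independent given $(z,d)$. For any values of $\pi$ and the gRNA parameters, the expected score of the gene parameters vanishes only if $\beta_m=0$.*

## 4. Analysis of the local maxima

### 4.1 Weak signals

A reversed stationary point need not be a maximum. We resolve this issue in the full count model when both effects are small, which is a setting of high background contamination.

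Fix $\pi^*$, the marginal means $\bar\mu_k=\mathbb E[k\mid z,d]$, and nonzero numbers $b_m,b_g$. Let the true means be

$$\mu_k^*=\bar\mu_k\{1+\varepsilon b_k(p-\pi^*)\},$$

so that $\beta_k^*=\varepsilon b_k+O(\varepsilon^2)$. Let $I_k=\bar\mu_k/(1+\bar\mu_k/s_k)$ be the GLM working weight, and put

$$A=(1+1/s_m)\,\mathbb E I_m^2,\qquad B=(1+1/s_g)\,\mathbb E I_g^2,\qquad C=\mathbb E[I_mI_g].$$

Define

$$\kappa=\frac{AB}{C^2},\qquad c=\kappa^{-1/2},\qquad \rho=\Big(\frac AB\Big)^{1/4}\Big|\frac{b_m}{b_g}\Big|,\qquad \Lambda=\frac{(1-c)(1+3c)^3}{4c}.$$

The index $\kappa\ge1$ compares the information in the two marginal variances with the information in the covariance. Of these three moments, only the covariance carries the sign. The ratio $\rho$ measures the balance between the two signals.

**Proposition 4.** *In the setting above, the following hold.*

*(a) If $\kappa>1$ and $(\kappa,\rho)\ne(9,1)$, there is a reversed stationary point for all small $\varepsilon>0$.*

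*(b) If $\kappa>9$ and $(\rho+1/\rho)^2<\Lambda$, there is a trap for all small $\varepsilon>0$. As $\varepsilon\to0$, it satisfies $|\beta|+|\gamma-\gamma^*|\to0$, and its mixing probability has a limit in $(0,1)$.*

*(c) Suppose that $\kappa<9$ or $(\rho+1/\rho)^2>\Lambda$. For each $\delta>0$ there is a $\delta'>0$ such that, for all small $\varepsilon>0$, every local maximum with $\pi\in[\delta,1-\delta]$ and $|\beta|+|\gamma-\gamma^*|\le\delta'$ is the truth or its relabeling.*

We have $\Lambda>4$ whenever $\kappa>9$, so (b) then applies to an interval of ratios around $\rho=1$. With constant library sizes and no covariates,

$$\kappa=(1+1/s_m)(1+1/s_g).$$

For a Poisson gRNA, the condition $\kappa>9$ is therefore $s_m<1/8$. For two modalities of equal size $s$, it is $s<1/2$. Covariates or library sizes that act differently on the two modalities can make $\kappa$ exceed 9 for any sizes.

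By the Cauchy–Schwarz inequality, $\kappa=1$ exactly when both modalities are Poisson and $I_m/I_g$ is constant. Propositions 2 and 4(a) thus give a complete classification of the count models with offsets.

**Corollary.** *In model (1) with an intercept as the only covariate, every nontrivial stationary point is correctly signed, for all true parameter values, if and only if both modalities are Poisson and $d_m/d_g$ is constant.*

### 4.2 Strong signals

One might expect deep sequencing to remove traps. It can instead create them from an arbitrarily small imbalance in library sizes.

Suppose that a cell belongs to batch $i\in\{1,2\}$ with probability $q_i$ and then has library sizes $(d_{mi},d_{gi})$. Assume that batch 1 supplies most of the gene reads and batch 2 most of the gRNA reads:

$$R_m=\frac{q_1d_{m1}}{q_2d_{m2}}>1,\qquad R_g=\frac{q_2d_{g2}}{q_1d_{g1}}>1.\tag{3}$$

**Proposition 5.** *In model (1), let both modalities be Poisson, let an intercept be the only covariate, and assume (3). Fix any $\pi^*\in(0,1)$ and any nonzero $\beta_m^*,\beta_g^*$. There is a nonempty open interval of values $\zeta>0$ such that, when $e^{\gamma_m^*}=\zeta N$ and $e^{\gamma_g^*}=N$, a trap exists for all large $N$.*

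As $N\to\infty$, a threshold on $g/d_g$ recovers $p$ with vanishing error, so this trap occurs where the assignment problem is easy. It can also look plausible. If $q_1<1/2$, $\pi^*<1/2$ and $\beta_g^*>0$, the trap can be labeled to have $\pi<1/2$ and $\beta_g>0$, so that only the gene effect has the wrong sign.

## 5. Initialization by thresholding

The algorithm of Barry et al. alternates between computing membership probabilities $T$ and fitting two weighted GLMs. Population EM replaces the sample averages in this algorithm by expectations. If the first weights are thresholded gRNA counts, the first gene fit is exactly thresholded regression. EM never loses the sign of that fit.

**Proposition 6.** *In the count model (1), let $\beta_g^*>0$. Start population EM either from the weights $T=\mathbb I(g\ge g_0)$, for any integer $g_0\ge2$, or from any parameter with $\beta_m=0$ and $\beta_g>0$. Every M step has a unique solution, and this solution satisfies $\beta_g>0$ and $\operatorname{sign}\beta_m=\operatorname{sign}\beta_m^*$. In particular, no limit point is reversed.*

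## 6. Discussion

We asked whether GLM-EIV can get the direction of an effect wrong. In the simplest Gaussian and Poisson models it cannot. Overdispersion and unequal library sizes, two features that the method was designed to handle, each make it possible. Our traps are not global maxima, so they do not conflict with consistency of the maximum likelihood estimator. They suggest that the starts used in practice should always include one from thresholded assignments.

Proposition 3 also narrows the explanation of the negative control outliers reported by Barry et al. A wrong gRNA model cannot by itself produce a population solution with a nonzero gene effect. Other possible causes include a misspecified gene model, continuous covariates, sampling error and incomplete convergence.

The nearest earlier work concerns the global behavior of EM in mixtures. Xu, Hsu and Maleki (2016) and Daskalakis, Tzamos and Zampetakis (2017) treated two balanced Gaussians. Jin et al. (2016) found spurious maxima with three or more equally weighted Gaussians. Xu, Hsu and Maleki (2018) showed that freeing the weight removes a sign-flipped maximum for two Gaussians with opposite means, and Balanov and Bendory (2026) proved that free weights remove all spurious maxima for univariate Gaussian location mixtures. Outside the Gaussian family, Qian, Zhang and Chen (2019) studied a variant of EM for balanced log-concave location mixtures, Zhang, Poupart and Trimponias (2019) studied escape from one-cluster solutions in Bernoulli mixtures, and Chandak and Dullerud (2026) studied two balanced exponentials with a fixed scale ratio. We know of no earlier characterization across exponential families like Proposition 1. Propositions 4 and 5 show that a free weight does not suffice for two components with two count coordinates. Feller et al. (2016) studied finite-sample sign errors in weakly separated mixtures, whereas ours persist with unlimited data.

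Several of our tools have precedents. Lemma 1 uses a sign-change argument from the theory of total positivity (Karlin, 1968). Proposition 2 uses the Poisson identity of Chen (1975), and Proposition 3 uses the standard entropy dissipation formula for a reversible birth–death process. The reduction of weak-signal likelihoods to successive moment-matching problems was developed for Gaussian mixtures by Fan et al. (2023) and A. Katsevich and Bandeira (2023). We combine that idea with the orthogonal polynomials of Morris (1982). The resulting quartic is a weighted rank-one approximation problem, whose critical weight ratio 3 (our $\sqrt\kappa$) appears in Li, Zhu and Tang (2019) and, more generally, in Zhang, Sojoudi and Lavaei (2019).

Some questions remain open. We have not shown that a correctly signed stationary point must equal the truth. Proposition 4(c) concerns weak signals and nearby fits only. Finally, the expression levels required by Proposition 5 may exceed those in current screens, and we do not estimate how often a random start reaches a trap.

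## Appendix A. Theoretical details

### A.1 Organization

Section A.2 fixes notation. Sections A.3 and A.4 prove Proposition 1(a). Sections A.5 and A.6 prove Propositions 2 and 3. Section A.7 gives a perturbation lemma, which Section A.8 uses to prove Proposition 1(b) and Section A.9 uses to prove Proposition 4. Sections A.10 and A.11 prove Propositions 5 and 6.

### A.2 Notation

Expectations refer to the true distribution unless stated otherwise. Let $\sigma$ be the logistic function, let $T$ be the fitted posterior probability that $p=1$, and let $S=\operatorname{logit}T$. In model (2), $S=\text{const}+\sum_j\beta_jx_j$. Writing $\mu_{j0},\mu_{j1}$ for the fitted means, the stationarity equations are

$$\mathbb ET=\pi,\qquad \mathbb E[Tx_j]=\pi\mu_{j1},\qquad\mathbb E[(1-T)x_j]=(1-\pi)\mu_{j0}.\tag{4}$$

For a random variable $W$, put $t(y)=\mathbb E\sigma(y+W)$. Since $\sigma'=\sigma(1-\sigma)$,

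$$\frac{d}{dy}\operatorname{logit}t(y)=1-\frac{\operatorname{Var}\sigma(y+W)}{t(y)\{1-t(y)\}}\le1,\tag{5}$$

with strict inequality unless $W$ is constant.

In the expansions, $\xi$ is a standardized $\mathrm{Bern}(\pi)$ variable and $\xi^*$ is the standardized true indicator. We replace $\pi$ by the skewness

$$\tau=\mathbb E\xi^3=\frac{1-2\pi}{\sqrt{\pi(1-\pi)}},$$

which is a smooth coordinate ranging over $\mathbb R$. For a family indexed by its mean, put $P_i=(\partial_\mu^if)/f$. Thus

$$P_1=\frac{x-\mu}{V},\qquad P_2=\frac{(x-\mu)^2-V-V'(x-\mu)}{V^2}.$$

For the negative binomial family, summing the series gives

$$\sum_x\frac{f_{\mu+u}(x)f_{\mu+v}(x)}{f_\mu(x)}=\Big(1-\frac{uv}{sV}\Big)^{-s}$$

for small $u,v$, with limit $e^{uv/V}$ in the Poisson case. Comparing coefficients shows that the $P_i$ are orthogonal under $f_\mu$ and have positive norms. In particular, $\mathbb E_\mu P_1^2=1/V$ and $\mathbb E_\mu P_2^2=2(1+1/s)/V^2$.

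Parameter derivatives of all our log densities are bounded, locally uniformly, by polynomials in the responses. The responses have exponential moments, also locally uniformly. Hence $L$ is smooth in the fitted and true parameters, and its Taylor coefficients may be computed under the integral.

### A.3 A contraction inequality

The first lemma says that splitting one exponential family distribution by a logistic rule of slope $\beta$ produces two classes less than $\beta$ apart on the natural scale, apart from a two-point exception. Recall that $\psi'$ maps the open natural parameter space onto the interior of the convex hull of the support, and that $|\psi'|\to\infty$ at any finite endpoint.

**Lemma 1.** *Let $x\sim f_\eta$ and $\beta>0$. Let $t:\mathbb R\to(0,1)$ be such that $\operatorname{logit}t(x)-\beta x$ is nonincreasing. Define $\eta_0,\eta_1$ by*

$$\psi'(\eta_1)=\frac{\mathbb E[xt]}{\mathbb E t},\qquad\psi'(\eta_0)=\frac{\mathbb E[x(1-t)]}{\mathbb E[1-t]}.$$

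*Then $\eta_1-\eta_0\le\beta$. Equality requires that the support have two points and that $\operatorname{logit}t(x)-\beta x$ take the same value at both.*

**Proof:** Suppose that $b=\eta_1-\eta_0\ge\beta$. Then $\eta_0<\eta<\eta_1$. Choose $a$ so that $\tilde t(x)=\sigma(a+bx)$ has the same expectation as $t$. The function $\operatorname{logit}\tilde t-\operatorname{logit}t$ is nondecreasing, so $\tilde t-t$ changes sign at most once, from negative to positive. Therefore

$$\mathbb E[x\tilde t]\ge\mathbb E[xt],\qquad \mathbb E[x(1-\tilde t)]\le\mathbb E[x(1-t)].\tag{6}$$

Let $r(x)=e^{(\eta-\eta_0)x}/(1+e^{a+bx})$. This function is strictly log-concave and tends to zero at $\pm\infty$. Moreover,

$$(1-\tilde t)f_\eta\propto rf_{\eta_0},\qquad \tilde tf_\eta\propto rf_{\eta_1}.$$

Put $H(u)=\mathbb E_u r$, where $\mathbb E_u$ refers to $f_u$. Since $H'(u)=\operatorname{Cov}_u(r,x)$, (6) gives $H'(\eta_0)\le0\le H'(\eta_1)$. A minimizer $u$ of $H$ on $[\eta_0,\eta_1]$ therefore satisfies $H'(u)=0$ and $H''(u)\ge0$, even if it is an endpoint. With $\tilde r=r-H(u)$, this means

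$$\mathbb E_u\tilde r=0,\qquad\mathbb E_u[\tilde rx]=0,\qquad\mathbb E_u[\tilde rx^2]\ge0.$$

Because $0<H(u)<\max r$, the function $\tilde r$ has exactly two zeros $y_1<y_2$. The product $\tilde r(x)(x-y_1)(x-y_2)$ is negative except at these zeros, yet its expectation is nonnegative. The support is therefore $\{y_1,y_2\}$.

A distribution on two points is determined by its mean, so $tf_\eta\propto f_{\eta_1}$ and $(1-t)f_\eta\propto f_{\eta_0}$. Hence $\operatorname{logit}t(x)-bx$ is constant on the support. The hypothesis on $t$ now forces $b=\beta$. $\square$

### A.4 Concave variance functions

Take a nontrivial stationary point of model (2), and put $w_l=\mathbb E[T\mid p=l]$. We claim that

$$\beta_j\ne0\quad\Longrightarrow\quad\beta_j\beta_j^*(w_1-w_0)>0.\tag{7}$$

Suppose that (7) fails for some $j$, and drop this subscript. Negating $x$ preserves concavity of $V$, so we may take $\beta>0$. We may then label the true classes so that $w_1\ge w_0$ and $\mu_1^*\le\mu_0^*$.

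Define the increasing function $\Psi$ by $\Psi(\psi'(\eta))=\psi'(\eta+\beta)$. The fitted means satisfy $\mu_1=\Psi(\mu_0)$. Since $\Psi'(\mu)=V(\Psi(\mu))/V(\mu)$,

$$\Psi''(\mu)=\frac{V(\Psi(\mu))\{V'(\Psi(\mu))-V'(\mu)\}}{V(\mu)^2}\le0.$$

For $l=0,1$, let $u_l$ solve

$$(1-w_l)u_l+w_l\Psi(u_l)=\mu_l^*.$$

A solution exists because, by the endpoint behavior of $\psi'$, the left side runs through the whole mean domain. The left side increases in both $u_l$ and $w_l$, so $u_1\le u_0$.

Given $p=l$, the variable $x$ is independent of the other modalities. By (5), Lemma 1 applies to $t(x)=\mathbb E[T\mid x,p=l]$. Equality in the lemma would require a two-point support and zero coefficients for all other modalities, which would make the fit trivial. Thus the two weighted means of $x$ are less than $\beta$ apart on the natural scale. They average to $\mu_l^*$, so

$$\mathbb E[Tx\mid p=l]<w_l\Psi(u_l),\qquad\mathbb E[(1-T)x\mid p=l]>(1-w_l)u_l.\tag{8}$$

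Let $a_l$ and $a_l'$ be probability weights proportional to $\mathbb P(p=l)w_l$ and $\mathbb P(p=l)(1-w_l)$, respectively. Then $a_1\ge a_1'$. Using (4), (8), the ordering $u_1\le u_0$ and concavity of $\Psi$, we obtain

$$\mu_1<\sum_la_l\Psi(u_l)\le\sum_la_l'\Psi(u_l)\le\Psi\Big(\sum_la_l'u_l\Big)<\Psi(\mu_0)=\mu_1.$$

This contradiction proves (7).

Some $\beta_j$ is nonzero, so $w_1\ne w_0$. Label the fitted classes so that $w_1>w_0$. By (7), each nonzero $\beta_j$ has the sign of $\beta_j^*$. If $\beta_j=0$, then $T$ does not involve $x_j$, and (4) gives

$$0=\operatorname{Cov}(T,x_j)=\pi^*(1-\pi^*)(w_1-w_0)(\mu_{j1}^*-\mu_{j0}^*).$$

Hence $\beta_j^*=0$. This proves Proposition 1(a). $\square$

### A.5 Ranking in the Poisson model

Write $\lambda_{jl}=e^{\eta_j+\beta_jl}$. Stationarity gives

$$\lambda_{j1}=\frac{\mathbb E[Tx_j]}{\mathbb E[Td]},\qquad\lambda_{j0}=\frac{\mathbb E[(1-T)x_j]}{\mathbb E[(1-T)d]}.$$

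The identity $\mathbb E[xh(x)]=\mu\,\mathbb Eh(x+1)$ for $x\sim\mathrm{Pois}(\mu)$ implies

$$\mathbb E[x_jh(S)\mid p,d]=d\,e^{\eta_j^*+\beta_j^*p}\,\mathbb E[h(S+\beta_j)\mid p,d].$$

Let $\mathbb E^{(a)}$ refer to the true distribution reweighted by $de^{ap}$ and normalized, and define

$$M(a,b)=\operatorname{logit}\mathbb E^{(a)}\sigma(S+b)-b.$$

Substituting $h=\sigma$ and $h=1-\sigma$ into $\lambda_{j1}/\lambda_{j0}=e^{\beta_j}$ yields

$$M(\beta_j^*,\beta_j)=M(0,0)\qquad\text{for every }j.\tag{9}$$

At a nontrivial point $S$ is not constant, so by (5), $M$ is strictly decreasing in $b$. The quantity $\mathbb E^{(a)}T$ averages two fixed numbers, and the weight on the one belonging to $p=1$ increases with $a$. Hence $M(a,0)$ is constant or strictly monotone in $a$. If it were constant, (9) would force every $\beta_j$ to vanish. Relabel the fit so that it is increasing. Then (9) gives $\operatorname{sign}\beta_j=\operatorname{sign}\beta_j^*$.

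It follows that, given $d$, the variable $S$ is strictly stochastically larger when $p=1$ than when $p=0$. Therefore $M(a,b)$ is strictly increasing in $a$ for every $b$. Comparing (9) for $j$ and $k$ proves the ranking statement. $\square$

### A.6 Negative controls

Condition on $(g,z,d)$. The true law of $m$ is $f_{\mu^*}$. Its fitted law is $f=w_0f_{\mu_0}+w_1f_{\mu_1}$, where the positive weights do not depend on the gene parameters. Suppose that $\beta_m\ne0$. Then $f\ne f_{\mu^*}$, because the two laws cannot have both the same mean and the same variance.

Write $s=s_m$, and define

$$F(m)=\mu^*(1+m/s)f(m)-(m+1)(1+\mu^*/s)f(m+1),\qquad F(-1)=0.$$

If $f$ is replaced by a single density $f_\mu$, the recursion for negative binomial probabilities gives

$$F(m)=(\mu^*-\mu)\frac{1+m/s}{1+\mu/s}f_\mu(m)=(\mu^*-\mu)\frac{m+1}{\mu}f_\mu(m+1).$$

In that case $F(m-1)-F(m)=(\mu^*-\mu)\partial_\mu f_\mu(m)$, and $F=0$ when $\mu=\mu^*$.

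Return to the mixture, and put $R=f_{\mu^*}/f$. Linearity and summation by parts give

$$\begin{aligned}\sum_{l=0}^1(\mu^*-\mu_l)\,\partial_{\mu_l}\mathbb E_{\mu^*}\log f&=\sum_mF(m)\{R(m+1)-R(m)\}\\&=\sum_m\mu^*(1+m/s)f_{\mu^*}(m)\frac{\{R(m+1)-R(m)\}^2}{R(m)R(m+1)}>0.\end{aligned}\tag{10}$$

The sums converge absolutely because $f(m+1)/f(m)$ and its reciprocal are $O(1+m)$.

Within a batch, write $\mu_l=d_m\lambda_l$ and $\mu^*=d_m\lambda^*$. Let $G_l$ be the batch's contribution to the expected score for $\log\lambda_l$. Averaging (10) gives $\sum_l(\lambda^*/\lambda_l-1)G_l>0$. If the score for the batch baseline vanishes, then $G_0=-G_1$, and so

$$\lambda^*(1/\lambda_1-1/\lambda_0)\,G_1>0.$$

Thus $\beta_mG_1<0$ in every batch. The score for $\beta_m$ is the sum of these $G_1$, so it cannot vanish. $\square$

### A.7 Critical points at two scales

Under weak signals, the effects are determined at fourth order and the mixing probability only at sixth order.

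**Lemma 2.** *Let $K(\varepsilon,a,\tau)$ be smooth, with $a\in\mathbb R^2$ and Taylor expansion*

$$K=\varepsilon^4Q(a)+\varepsilon^5Q_5(a)+\varepsilon^6Q_6(a,\tau)+O(\varepsilon^7).$$

*Let $a^\circ$ be a critical point of $Q$ with nonsingular Hessian. Suppose that $Q_6(a^\circ,\cdot)$ is a quadratic with positive leading coefficient and minimizer $\tau^\circ$. Then for small $\varepsilon>0$, the function $K(\varepsilon,\cdot,\cdot)$ has a branch of critical points tending to $(a^\circ,\tau^\circ)$. Their Hessians are positive definite if $\nabla^2Q(a^\circ)$ is. Any sequence of critical points with $\varepsilon\to0$, $a\to a^\circ$ and $\tau$ bounded eventually lies on this branch.*

**Proof:** The map $(\varepsilon^{-4}\nabla_aK,\varepsilon^{-6}\partial_\tau K)$ extends smoothly to $\varepsilon=0$, where it equals $(\nabla Q,\partial_\tau Q_6)$. Its Jacobian at $(a^\circ,\tau^\circ)$ is block triangular and nonsingular. The implicit function theorem gives the branch and its local uniqueness. A sequence as in the statement must have $\tau\to\tau^\circ$, so it eventually lies on the branch. Finally, the Hessian of $K$, multiplied on both sides by $\operatorname{diag}(\varepsilon^{-2},\varepsilon^{-2},\varepsilon^{-3})$, tends to $\operatorname{diag}(\nabla^2Q,\partial_\tau^2Q_6)$. $\square$

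### A.8 Non-concave variance functions

Since the gene variance function $V$ is not concave, we can choose $\pi^*$ and true gene means $\bar\mu+\alpha\xi^*$, with $\alpha>0$, such that

$$D:=\alpha^2+\mathbb EV(\bar\mu+\alpha\xi^*)-V(\bar\mu)>\alpha^2.$$

Write $v=V(\bar\mu)$. Let the true gRNA means be $1+\varepsilon\xi^*$. Consider fits with gene means $\bar\mu+\varepsilon^2a_1\xi$ and gRNA means $1+\varepsilon a_2\xi$.

Let $\bar f$ be the one-component density with means $(\bar\mu,1)$. Let $P_i$ and $C_j$ be the polynomials of Section A.2 for its gene and gRNA factors. Write the fitted density as $\bar f(1+h)$. As a Taylor expansion,

$$h=\sum_{i+j\ge2}\mathbb E[\xi^{i+j}]\,\varepsilon^{2i+j}\frac{a_1^ia_2^j}{i!\,j!}P_iC_j=\varepsilon^2h_2+\varepsilon^3h_3+\varepsilon^4h_4+\cdots.$$

Here $h_2=a_2^2C_2/2$ and $h_3=\tau a_2^3C_3/6+a_1a_2P_1C_1$, while $h_4$ is a linear combination of $C_4$, $P_1C_2$ and $P_2$. We expand

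$$K=-\mathbb E\log(1+h)=-\mathbb Eh+\tfrac12\mathbb Eh^2-\tfrac13\mathbb Eh^3+O(\varepsilon^8).$$

*The linear term.* We have $\mathbb E[C_j\mid p]=(\varepsilon\xi^*)^j$, $\mathbb E[P_1\mid p]=\alpha\xi^*/v$ and $\mathbb EP_2=D/v^2$. The $(i,j)$ term of $\mathbb Eh$ is therefore proportional to $\varepsilon^{2(i+j)}$. The terms with $i+j=2$ are free of $\tau$, and those with $i+j=3$ are linear in $\tau$.

*The quadratic term.* Let $\mathbb E_0$ refer to the true law at $\varepsilon=0$. Under this law the modalities are independent, $P_1$ has mean zero and the $C_j$ are orthogonal. Hence $\mathbb E_0[h_2h_3]=\mathbb E_0[h_2h_4]=0$. It follows that $\mathbb Eh^2$ is free of $\tau$ through order five. At order six it is quadratic in $\tau$, and the coefficient of $\tau^2$ is $a_2^6/6$, coming from $\mathbb E_0h_3^2$.

*The cubic term.* Through order six this involves only $h_2^3$, which is free of $\tau$.

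Thus $K$ has the form required by Lemma 2 whenever $a_2\neq0$, with

$$Q(a)=\frac{a_2^4}{4}-\frac{a_2^2}{2}-\frac{\alpha}{v}a_1a_2-\frac{D}{2v^2}a_1^2.$$

This function has the critical point

$$a_2=\sqrt{1-\alpha^2/D}>0,\qquad a_1=-\alpha va_2/D<0.$$

Its Hessian is nonsingular, since the first diagonal entry is $-D/v^2$ and the Schur complement is $2a_2^2$. Lemma 2 gives a reversed point that is stationary among fits with the correct marginal means.

It remains to remove that constraint. Tilting a fitted density by $e^{t_1m+t_2g}$ and normalizing gives another member of the model. The derivatives of $L$ along these tilts are the differences between the true and fitted marginal means, which vanish. The derivative of the fitted means along the tilts is the fitted covariance matrix, which is nonsingular. The tilts therefore supply the two missing directions, and the point is stationary. This proves Proposition 1(b). $\square$

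### A.9 Weak signals

**Reduction to a quartic.** Reparametrize model (1) by

$$\mu_k=d_ke^{\nu_k^Tz}(1+\alpha_k\xi).$$

Then $\alpha_k$ has the sign of $\beta_k$. The truth is $(\nu^*,\alpha^*,\tau^*)$, where $\nu^*$ is fixed, $\alpha^*=\varepsilon a^*$ and $a^*=b\sqrt{\pi^*(1-\pi^*)}$.

Let $K$ be the Kullback–Leibler divergence from the true density $f^*$ to the fitted density $f$, averaged over $(z,d)$. Let $\bar f$ be the one-component density with means $\bar\mu_k$, and let $\bar{\mathbb E}$ denote expectation under it, again averaged over $(z,d)$. At $\nu=\nu^*$,

$$\frac f{\bar f}=1+H_2(\alpha)+\tau H_3(\alpha)+\mathbb E[\xi^4]H_4(\alpha)+\cdots,$$

where

$$H_n(\alpha)=\sum_{i+j=n}\frac{(\alpha_m\bar\mu_m)^i(\alpha_g\bar\mu_g)^j}{i!\,j!}P_i(m)P_j(g).$$

Put $h=f/\bar f-1$ and $h^*=f^*/\bar f-1$. Then $K$ equals $\frac12\bar{\mathbb E}(h-h^*)^2$ plus terms of degree at least three in $(h,h^*)$. By orthogonality, the expansion of $K$ in $(\alpha,\varepsilon)$ begins with the quartic

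$$Q(\alpha;\alpha^*)=\tfrac14\big\{A(\alpha_m^2-\alpha_m^{*2})^2+B(\alpha_g^2-\alpha_g^{*2})^2+2C(\alpha_m\alpha_g-\alpha_m^*\alpha_g^*)^2\big\}.$$

There is no term of degree five. The term of degree six is

$$\tfrac12\bar{\mathbb E}\{\tau H_3(\alpha)-\tau^*H_3(\alpha^*)\}^2+\text{terms free of }\tau,$$

whose coefficient of $\tau^2$ is positive when $\alpha\ne0$.

Next we eliminate $\nu$. Put $\ell=|\alpha|+|\varepsilon|$, and restrict $\tau$ to a compact interval. At $\nu=\nu^*$,

$$\nabla_\nu K=-\mathbb E_{z,d}\sum_{m,g}(f^*-f)\nabla_\nu\log f=O(\ell^4).$$

Indeed, $f^*-f$ and $\nabla_\nu\log f-\nabla_\nu\log\bar f$ are both of order $\ell^2$. The remaining factor $\nabla_\nu\log\bar f$ is affine in $(m,g)$ and contributes nothing, because $f$ and $f^*$ have the same means.

At $\ell=0$, the Hessian in $\nu$ is the positive definite Fisher information. For small $\ell$ there is therefore a unique stationary value of $\nu$ near $\nu^*$. It is smooth in the other parameters and equals $\nu^*+O(\ell^4)$. Substituting it changes $K$ by $O(\ell^8)$. The profiled divergence thus has the same expansion through degree six, and Lemma 2 applies to it with $\alpha=\varepsilon a$. By the Schur complement formula, a positive definite profiled Hessian gives a positive definite full Hessian.

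**Critical points of the quartic.** Set $u=A^{1/4}a_m$ and $v=B^{1/4}a_g$, changing signs so that $u_*,v_*>0$. Then $\rho=u_*/v_*$ and

$$4Q=(u^2-u_*^2)^2+(v^2-v_*^2)^2+2c(uv-u_*v_*)^2.$$

The only critical point with $uv=0$ is the origin, where $Q_{uu}<0$. The others satisfy

$$u^2(u^2-u_*^2)=v^2(v^2-v_*^2)=-c\,uv(uv-u_*v_*).\tag{11}$$

Suppose that $uv>0$. A positive common value in (11) would give $|u|>u_*$ and $|v|>v_*$, making the last expression negative. A negative value is impossible for the same reason. Hence $(u,v)=\pm(u_*,v_*)$, where the Hessian is positive definite.

Suppose that $uv<0$. Put $\omega=|uv|$, $r=|u/v|$, $t=u_*v_*/\omega$ and $y=c(1+t)$. Equations (11) become

$$u_*^2=\omega(r+y/r),\qquad v_*^2=\omega(1/r+yr).\tag{12}$$

Multiplying them gives $t^2=1+y^2+y(r^2+r^{-2})$, or equivalently

$$(r+1/r)^2=\frac{(1-c)\{(1+c)t-(1-c)\}}{c}.\tag{13}$$

This has a solution $r>0$ exactly when $c<1$ and $t\ge t_1:=(1+c)/(1-c)$. Adding the equations in (12) gives

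$$(\rho+1/\rho)^2=\Phi(t):=\frac{(1-c)(1+c+ct)^2\{(1+c)t-(1-c)\}}{ct^2}.\tag{14}$$

Conversely, each solution $t\ge t_1$ of (14) gives a reversed critical point: solve (13), choose between $r$ and $1/r$ to match $\rho$, and set $\omega=u_*v_*/t$. The Hessian at this point is

$$\omega\begin{pmatrix}2r-ct/r&-c(2+t)\\-c(2+t)&2/r-ctr\end{pmatrix}.$$

By (13), its determinant is $2\omega^2(1-c^2)(2-t)(1+t)$. The Hessian is therefore indefinite for $t>2$. It is positive definite for $t<2$, since two negative diagonal entries would require $ct>2$.

Now $t_1<2$ exactly when $c<1/3$, that is, when $\kappa>9$. Direct calculation gives

$$\Phi(t_1)=\Phi\Big(\frac{1-c}{c}\Big)=4,\qquad\Phi(2)=\Lambda,\qquad\lim_{t\to\infty}\Phi(t)=\infty.$$

For $t\ge t_1$, the derivative $\Phi'(t)$ has the sign of $(t-2)(ct-1+c)$. When $c<1/3$, the function $\Phi$ therefore increases from $4$ to $\Lambda$ on $[t_1,2]$.

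**Proof of (a) and (b).** If $c<1$, then (14) has a solution $t\ge\max\{t_1,(1-c)/c\}\ge2$. This solution exceeds 2 unless $c=1/3$ and $\rho=1$. Lemma 2 then gives (a). Under the hypotheses of (b), there is a solution $t\in[t_1,2)$. Lemma 2 gives a trap, with $\tau$ tending to a finite limit.

**Proof of (c).** Under the hypotheses of (c), the only critical points of $Q(\cdot\,;a^*)$ with positive semidefinite Hessian are $\pm a^*$. If the conclusion failed, there would be a sequence of local maxima, different from the truth and its relabeling, with $\varepsilon\to0$, $\alpha\to0$, $\nu\to\nu^*$ and $\tau$ bounded.

Pass to a subsequence on which $(\alpha,\varepsilon)/\ell\to(a,e)$. Divide the profiled gradient in $\alpha$ by $\ell^3$ and the Hessian by $\ell^2$. In the limit, $a$ is a critical point of $Q(\cdot\,;ea^*)$ with positive semidefinite Hessian. If $e=0$, then $|a|=1$ and $a\cdot\nabla Q(a;0)=4Q(a;0)>0$, which is impossible. Hence $e>0$, and by homogeneity $\alpha/\varepsilon\to\pm a^*$.

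After relabeling, both this sequence and the truth eventually lie on the single branch given by Lemma 2. This is a contradiction. $\square$

### A.10 Strong signals

We construct a hard assignment that reproduces itself and then pass to soft assignments.

Write the true means as $Nd_k\lambda_k^*(p)$, where $\lambda_k^*(a)=\lambda^*_k(0)+a\Delta_k$ for $a\in[0,1]$. Let $U=p$ in batch 1 and $U=1-p$ in batch 2. The M step with weights $U$ gives $\pi^\circ=\mathbb EU$ and means $Nd_k\lambda^\circ_{kl}$, where

$$\lambda_{kl}^\circ=\lambda_k^*(a_{kl}),\qquad a_{kl}=\frac{\mathbb E[d_kp\mid U=l]}{\mathbb E[d_k\mid U=l]}.$$

With $o=\pi^*/(1-\pi^*)$, the odds of $a_{m1},a_{m0},a_{g1},a_{g0}$ are, respectively,

$$oR_m,\qquad o/R_m,\qquad o/R_g,\qquad oR_g.$$

Thus $\beta_m^\circ$ has the sign of $\Delta_m$, and $\beta_g^\circ$ has the sign of $-\Delta_g$. The candidate $\theta^\circ=(\pi^\circ,\lambda^\circ)$ has reversed signs and does not depend on $N$.

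The logarithmic mean $(\lambda_{k1}^\circ-\lambda_{k0}^\circ)/\beta_k^\circ$ equals $\lambda_k^*(\bar a_k)$ for some $\bar a_k$ strictly between $a_{k0}$ and $a_{k1}$. Put $W_k=|\beta_k^\circ\Delta_k|$. At $\theta^\circ$,

$$\mathbb E[S\mid p,d]=\operatorname{logit}\pi^\circ+N\{d_mW_m(p-\bar a_m)-d_gW_g(p-\bar a_g)\}.$$

The expression in braces has the sign of $2U-1$, in both batches and for both values of $p$, provided that

$$\frac{d_{m2}}{d_{g2}}<r_0,r_1<\frac{d_{m1}}{d_{g1}},\qquad\text{where }\ r_0=\frac{W_g\bar a_g}{W_m\bar a_m},\quad r_1=\frac{W_g(1-\bar a_g)}{W_m(1-\bar a_m)}.\tag{15}$$

The endpoints in (15) have ratio $R_mR_g$. The ratio $r_1/r_0$ is the odds ratio of $\bar a_m$ to $\bar a_g$, so it lies strictly between $1/(R_mR_g)$ and $R_mR_g$. Moreover, $W_m$ is proportional to $\zeta$, while $W_g$ and the $\bar a_k$ do not depend on $\zeta$. Hence (15) holds for an open interval of $\zeta$. Fix such a value.

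Let $M_N$ be the population EM map in the coordinates $\theta=(\pi,\lambda)$. Its components are

$$\mathbb ET,\qquad\frac{\mathbb E[Tk]}{N\,\mathbb E[Td_k]},\qquad\frac{\mathbb E[(1-T)k]}{N\,\mathbb E[(1-T)d_k]}.$$

By (15) and Poisson tail bounds, there are a closed ball around $\theta^\circ$ and a constant $\delta>0$ such that, for large $N$, the bound $(2U-1)S\ge\delta N$ holds throughout the ball outside an event of probability $O(e^{-\delta N})$. On this ball, $|\nabla_\theta S|=O(N+m+g)$. Applying the Cauchy–Schwarz inequality on the exceptional event shows that $M_N\to\theta^\circ$ and $\nabla M_N\to0$, uniformly on the ball.

For large $N$, the map $M_N$ is therefore a contraction of the ball. Its fixed point tends to $\theta^\circ$ and is a reversed stationary point. Differentiating the M-step equations at this point gives

$$-\nabla^2L=I_{\rm c}(I-\nabla M_N),$$

where $I_{\rm c}$ is the positive definite complete-data information. The symmetric matrix $-I_{\rm c}^{-1/2}(\nabla^2L)I_{\rm c}^{-1/2}$ is similar to $I-\nabla M_N$, so its eigenvalues are positive. The fixed point is a trap.

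Finally, $1-\pi^\circ=\frac12+(q_1-\frac12)(1-2\pi^*)$, which gives the labeling described after Proposition 5. $\square$

### A.11 Sign preservation

Call a weight function $T\in[0,1]$ *aligned* if, for every $(z,d)$:

- it is nondecreasing and nonconstant in $g$ for each $m$;
- it is a nondecreasing function of $\beta_m^*m$ for each $g$, and in particular is free of $m$ if $\beta_m^*=0$.

Both proposed starts give aligned weights. Condition on $(z,d)$ and write, for $k\in\{m,g\}$,

$$\operatorname{Cov}(T,k)=\mathbb E\operatorname{Cov}(T,k\mid p)+\operatorname{Cov}(\mathbb E[T\mid p],\mathbb E[k\mid p]).$$

If $T$ is aligned, the first term is zero or has the sign of $\beta_k^*$, by conditional independence and monotonicity. Negative binomial laws are strictly stochastically ordered by their means, so $\mathbb E[T\mid p=1]>\mathbb E[T\mid p=0]$. The second term therefore has the sign of $\beta_k^*$. If $\beta_k^*=0$, both terms vanish.

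Draw an auxiliary variable $U\sim\mathrm{Bern}(T)$. The M step for modality $k$ maximizes the expected log likelihood $G(\gamma,\beta)$ of the regression on $(z,U)$. The log likelihood of one observation is strictly concave in its linear predictor. Given $(z,d)$, both values of $U$ have positive probability, and $\mathbb E[k\mid U,z,d]>0$. (The last fact is where $g_0\ge2$ is used.) Hence $G$ is strictly concave and tends to $-\infty$ at infinity, so it has a unique maximizer.

The marginal mean has the form $\bar\mu_k=d_ke^{\nu^Tz}$. At $(\gamma,\beta)=(\nu,0)$ we therefore have

$$\nabla_\gamma G=0,\qquad\partial_\beta G=\mathbb E\left[\frac{\operatorname{Cov}(T,k\mid z,d)}{1+\bar\mu_k/s_k}\right].$$

The last derivative has the sign of $\beta_k^*$. By strict concavity, so does the maximizing $\beta$.

The natural parameter of each family increases with its mean. The next E step therefore produces aligned weights in $(0,1)$, and induction proves Proposition 6. $\square$
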